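# Sharp rates of convergence for an adaptive loop in planar bang-bang optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case rate of the adaptive loop proposed by Fuica for an unregularized, control-constrained Poisson problem. We work on convex polygons with newest vertex bisection. For all square integrable data, the smallest estimator computed by the time the mesh has $N$ elements is $O(N^{-2/3})$. We construct a bang-bang problem, satisfying the usual measure condition with exponent one, for which the estimator and the errors in the control, state, and adjoint state are all at least of order $N^{-2/3}$. Uniform refinement gives $O(N^{-1+\varepsilon})$ for the same problem. Under regularity and nondegeneracy assumptions, the best computed estimator has the optimal order $N^{-1}$ if and only if the adjoint state $\bar p$ satisfies $|D^2\bar p|^{-1}\in L^2$. For Fuica's first test problem its exact order is $N^{-1}\sqrt{\log N}$. Including the squared element diameter in the indicator restores the order $N^{-1}$ for all data.

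## 1. Introduction

This work concerns the number of elements that an adaptive finite element method (AFEM) needs to solve a bang-bang optimal control problem. Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon, let $f,y_\Omega\in L^2(\Omega)$, and let $a<b$. The problem reads
$$\min\ \tfrac12\|y-y_\Omega\|_{L^2(\Omega)}^2\quad\text{subject to}\quad -\Delta y=u+f\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega,\quad u\in\mathbb U_{ad},\tag{1.1}$$
where $\mathbb U_{ad}:=\{u\in L^2(\Omega):a\le u\le b\text{ a.e.}\}$.

Deckelnick and Hinze [4] proved a priori estimates for the variational discretization [18] of (1.1). Wachsmuth [23, 24] obtained a posteriori bounds in combination with Tikhonov regularization. Fuica [11] proved reliability and local efficiency of an estimator with two contributions: an $L^2$ estimator for the state and a maximum norm estimator for the adjoint state. He also proposed an adaptive loop that merges the two local indicators and applies maximum marking, and he reported optimal experimental rates in two dimensions. Related estimators for nonlinear state equations appear in [12, 13].

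Optimal rates of AFEMs are known for regularized control problems with bulk marking [16], and for the $L^2$ error of the Poisson problem on mildly graded meshes [6]. For maximum marking in the energy norm, Diening, Kreuzer, and Stevenson [7] treated a modified strategy, and Li [19] recently treated the standard one. For estimators of maximum type, see [9]. The loop of [11] poses a different question, since it applies one threshold both to indicators that accumulate in $\ell^2$ and to indicators that accumulate in $\ell^\infty$. A loss of rate under maximum marking was observed numerically in [1] for a pointwise tracking problem. We know of no earlier upper or lower bound on the rate of the loop of [11].

We analyze this loop with newest vertex bisection and exact solution of the discrete problems. Let $N_\ell$ be the number of elements and $E_\ell$ the estimator at step $\ell$. Set $E_\ell^*:=\min_{k\le\ell}E_k$; this quantity determines when a given tolerance is reached. Let $\bar y$ and $\bar p$ be the optimal state and adjoint state. Our results are the following.

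* **The worst-case rate is $2/3$.** For all data, $E_\ell^*\lesssim N_\ell^{-2/3}$ (Theorem 4.3). For an explicit problem on the unit square, with an initial mesh that resolves the switching line, the estimator and each of the three errors are $\gtrsim N_\ell^{-2/3}$ for all large $\ell$ (Theorem 5.1). This problem satisfies the strongest form of the structural assumption of [11], and uniform refinement solves it at a higher rate.
* **A criterion for the optimal rate.** If $\bar p\ne0$, the state error can be $O(N_\ell^{-1})$ only if $|D^2\bar y|/|D^2\bar p|\in L^2(\Omega)$ (Theorem 4.4). Suppose that $\bar y\in W^{2,\infty}(\Omega)$, that $|D^2\bar y|+|D^2\bar p|$ is bounded away from zero, and that the structural assumption holds with an exponent above $2/3$. Then $E_\ell^*=O(N_\ell^{-1})$ if and only if $|D^2\bar p|^{-1}\in L^2(\Omega)$ (Corollary 4.7).
* **The obstruction occurs in simple cases.** In the first test problem of [11], $E_\ell^*\approx N_\ell^{-1}\sqrt{\log N_\ell}$ (Theorem 5.3). The optimal rate also fails on every triangular domain if $f=0$, $ab\neq0$, $\bar p\ne0$ a.e., and the target is smooth and vanishes on the boundary (Theorem 5.4).
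* **A remedy.** If the squared element diameter is included in the indicator, then $E_\ell^*\lesssim N_\ell^{-1}$ for all data (Theorem 4.3).

The mechanism is easy to describe. On an element of size $h$, the two indicators behave like $h^3|D^2\bar y|$ and $h^2|D^2\bar p|$. At threshold $t$ the second one creates about $t^{-1}$ elements. Where $\bar p$ is affine, the elements keep the size $t^{1/3}$, which leaves an error of order $t^{2/3}$. To prove this we must control pollution on the meshes that the loop actually generates, without any grading assumption. Our argument for that step is two-dimensional, and we make no claim in three dimensions.

Section 2 describes the discretization and the loop. Section 3 contains local estimates for the Poisson problem. We derive the rates in section 4 and present the examples in section 5.

### 1.1. Notation

We write $(\cdot,\cdot)_G$ and $\|\cdot\|_G$ for the inner product and norm of $L^2(G\cap\Omega)$, and omit the index if $G=\Omega$. Other norms over discs are likewise taken over their intersection with $\Omega$. If $B=B(x,r)$ is an open disc, then $cB:=B(x,cr)$. Matrices carry the Frobenius norm. The constants hidden in $\lesssim$, $\gtrsim$, and $\approx$ may depend on $\Omega$, the initial mesh, the data, and the marking parameters. They never depend on the current mesh or element.

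## 2. The optimal control problem

### 2.1. Weak formulation

Let $S:L^2(\Omega)\to X:=H^2(\Omega)\cap H_0^1(\Omega)$ be the solution operator of the Poisson problem. By convexity, there is $s\in(2,\infty)$ such that $S:L^s(\Omega)\to W^{2,s}(\Omega)$ is bounded [17]. With $\sigma:=1-2/s$ we thus have
$$\|Sg\|_{H^2(\Omega)}\lesssim\|g\|,\qquad \|D^2Sg\|_{B(x,r)}\lesssim r^\sigma\|g\|_{L^s(\Omega)}.\tag{2.1}$$
A cutoff and Caccioppoli's inequality give the usual local version. If $B$ has radius $r$ and $z\in H^2(2B\cap\Omega)$ vanishes on $2B\cap\partial\Omega$, then
$$\|D^2z\|_B\lesssim\|\Delta z\|_{2B}+r^{-2}\|z\|_{2B}.\tag{2.2}$$

The unique solution $\bar u\in\mathbb U_{ad}$ of (1.1) is characterized by [4]
$$\bar y=S(\bar u+f),\qquad \bar p=S(\bar y-y_\Omega),\qquad(\bar p,u-\bar u)\ge0\quad\forall u\in\mathbb U_{ad}.\tag{2.3}$$
Hence $\bar u=a$ where $\bar p>0$, and $\bar u=b$ where $\bar p<0$. Some of our results use the structural assumption that, for some $\beta\in(0,1]$,
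$$|\{x\in\Omega:|\bar p(x)|\le\varepsilon\}|\le\mathfrak C\varepsilon^\beta\qquad\forall\varepsilon>0.\tag{2.4}$$
It is in force only where stated. It implies [21, Lemma 6.3]
$$\|u-\bar u\|_{L^1(\Omega)}^{1+1/\beta}\lesssim(\bar p,u-\bar u)\qquad\forall u\in\mathbb U_{ad}.\tag{2.5}$$

### 2.2. Finite element approximation

Let $\mathcal T_0$ be a conforming triangulation whose refinement edges satisfy the matching condition of [2, 22]. A *mesh* is a conforming refinement of $\mathcal T_0$ by newest vertex bisection. Let $\mathbb F$ be the set of all triangles of all meshes. For $T\in\mathbb F$, let $h_T$ be its diameter and $x_T$ its incenter. We set $B_T^K:=B(x_T,Kh_T)$ and denote by $O_T$ the disc for which $2O_T$ is the inscribed disc of $T$.

The meshes are uniformly shape regular. The piecewise affine function whose value at a vertex is the largest adjacent diameter is therefore uniformly Lipschitz, and it is comparable to $h_T$ on $T$. Consequently, any two elements of one mesh satisfy
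$$h_{T'}\le C_0\,(h_T+\operatorname{dist}(T,T'))\tag{2.6}$$
with a fixed $C_0\ge1$. The triangles of generation $n$ have disjoint interiors and diameters $\approx2^{-n/2}$, so their discs $B_T^K$ have overlap $O(K^2)$. Summing over the generations gives, for fixed $K\ge1$ and all $H>0$,
$$\#\{T\in\mathbb F:h_T>H\}\lesssim H^{-2},\qquad\sum_{T\in\mathbb F,\ h_T\le H}h_T^j\|g\|_{B_T^K}^2\lesssim H^j\|g\|^2\quad(j=2,4).\tag{2.7}$$

On a mesh $\mathcal T_\ell$, let $\mathbb V_\ell\subset H_0^1(\Omega)$ be the space of continuous piecewise affine functions and $R_\ell$ the Ritz projection. The variational discretization yields $u_\ell\in\mathbb U_{ad}$ and $y_\ell,p_\ell\in\mathbb V_\ell$ with
$$y_\ell=R_\ell\hat y_\ell,\qquad p_\ell=R_\ell\hat p_\ell,\qquad(p_\ell,u-u_\ell)\ge0\quad\forall u\in\mathbb U_{ad},\tag{2.8}$$
where $\hat y_\ell:=S(u_\ell+f)$ and $\hat p_\ell:=S(y_\ell-y_\Omega)$. These two functions are bounded in $H^2(\Omega)$, uniformly in $\ell$. If $u_\ell$ is not unique, any choice is allowed. We write $w_\ell:=u_\ell-\bar u$ and note that $\|w_\ell\|^2\lesssim\|w_\ell\|_{L^1(\Omega)}\lesssim 1$.

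### 2.3. The adaptive loop

Let $\mathcal E_T$ be the set of interior edges of $T$, and let $[\partial_nv]_e$ be the jump of the normal derivative across $e$. The indicators of [11] are
$$E_{st,T}^2:=h_T^4\|u_\ell+f\|_T^2+\sum_{e\in\mathcal E_T}h_T^3\|[\partial_ny_\ell]_e\|_{L^2(e)}^2,\qquad E_{adj,T}:=h_T\|y_\ell-y_\Omega\|_T+h_T\max_{e\in\mathcal E_T}|[\partial_np_\ell]_e|.$$
The estimators are
$$\eta_{st,\ell}^2:=\sum_{T\in\mathcal T_\ell}E_{st,T}^2,\qquad\eta_{adj,\ell}:=\max_{T\in\mathcal T_\ell}E_{adj,T},\qquad E_\ell^2:=\eta_{st,\ell}^2+\eta_{adj,\ell}^2.$$
Set $\iota_\ell:=1+|\log\min_Th_T|$ and $\zeta_\ell:=\eta_{st,\ell}+\iota_\ell\eta_{adj,\ell}$. Under (2.4), [11, Theorem 3.1] gives
$$\|w_\ell\|_{L^1(\Omega)}+\|\bar y-y_\ell\|+\|\bar p-p_\ell\|_{L^\infty(\Omega)}\lesssim\zeta_\ell+\zeta_\ell^\beta.\tag{2.9}$$

**Algorithm.** Fix $\theta\in(0,1]$ and $\lambda\ge0$. For $\ell=0,1,\dots$:

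1. Solve (2.8) on $\mathcal T_\ell$.
2. Compute $\mu_T:=\max\{E_{st,T},E_{adj,T},\lambda h_T^2\}$ and $\tau_\ell:=\max_{T\in\mathcal T_\ell}\mu_T$.
3. Choose a nonempty set $\mathcal M_\ell\subset\{T\in\mathcal T_\ell:\mu_T\ge\theta\tau_\ell\}$.
4. Let $\mathcal T_{\ell+1}$ be the coarsest conforming refinement in which all elements of $\mathcal M_\ell$ are bisected.

Algorithm 2 of [11] marks $T$ if $(E_{st,T}^{2\beta}+E_{adj,T}^{2\beta})^{1/2}$ exceeds half of its maximum. For every $\beta$, this is an instance of step 3 with $\lambda=0$ and $\theta=8^{-1/(2\beta)}$. The experiments in [11] use longest edge bisection. It coincides with newest vertex bisection on meshes of right isosceles triangles whose refinement edges are the hypotenuses. The case $\lambda>0$ is our modification.

If $\tau_\ell=0$, then $y_\ell=\hat y_\ell=y_\Omega$, the problem is solved exactly, and $\bar p=0$. We exclude this trivial case. Throughout, we use
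$$N_\ell:=\#\mathcal T_\ell,\qquad t_\ell:=\min_{k\le\ell}\tau_k,\qquad E_\ell^*:=\min_{k\le\ell}E_k.$$

We need two properties of the refinement [2], [22, Theorems 5.1, 5.2, and 6.1]. The first is
$$N_\ell-N_0\lesssim\sum_{k<\ell}\#\mathcal M_k.\tag{2.10}$$
The second is that for each $T'\in\mathcal T_{k+1}\setminus\mathcal T_k$ there is $T\in\mathcal M_k$ with
$$h_T+\operatorname{dist}(T,T')\lesssim h_{T'}.\tag{2.11}$$

## 3. A posteriori error estimates for the Poisson problem

In this section we fix a mesh $\mathcal T$ with space $\mathbb V$, Ritz projection $R$, and nodal interpolant $I$. For $v\in X$ we set $\xi:=v-Rv$ and
$$F_T(v):=h_T\|\Delta v\|_T+h_T\max_{e\in\mathcal E_T}|[\partial_nRv]_e|,\qquad F(v):=\max_TF_T(v),\qquad G(v)^2:=\sum_Th_T^2F_T(v)^2.$$
All constants are independent of $v$. Our aim is to show that an indicator close to the maximum is caused by the Hessian of $v$ near the element.

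### 3.1. Auxiliary bounds

Galerkin orthogonality, integration by parts, and the planar estimate $\|z-Iz\|_{L^\infty(T)}\lesssim\|D^2z\|_{L^1(T)}$ [3, Section 4.4] give
$$|(\nabla\xi,\nabla z)|\lesssim\sum_TF_T(v)\|D^2z\|_{L^1(T)}\qquad\forall z\in X.\tag{3.1}$$
We choose $z=S\xi$ and $z=v$, and use an inverse estimate to bound $F(v)$. This yields
$$\|\xi\|\lesssim G(v)\lesssim F(v)\lesssim\|v\|_{H^2(\Omega)},\qquad\|\nabla\xi\|^2\lesssim G(v)\|D^2v\|.\tag{3.2}$$

The first lemma is a variant of the duality argument behind pointwise a posteriori estimates [20]. Subtracting a mean value removes the logarithm.

**Lemma 3.1** (mean oscillation of the error). *Let $B=B(x_0,\rho)$ with $x_0\in\overline\Omega$. Let $c_B$ be the mean of $\xi$ over $B$ if $B\subset\Omega$, and let $c_B:=0$ otherwise. Then*
$$\|\xi-c_B\|_B\lesssim\rho F(v).\tag{3.3}$$
*Moreover, for every $T\in\mathcal T$,*
$$h_T\|D^2v\|_{O_T}\lesssim F(v).\tag{3.4}$$

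*Proof.* Set $\phi:=(\xi-c_B)\mathbf 1_{B\cap\Omega}$ and $z:=S\phi$. By (3.1),
$$\|\phi\|^2=(\xi,\phi)\lesssim F(v)\|D^2z\|_{L^1(\Omega)}.$$
It therefore suffices to prove $\|D^2z\|_{L^1(\Omega)}\lesssim\rho\|\phi\|$. On $4B$ this follows from (2.1).

Let $x_*:=x_0$ if $B\subset\Omega$, and choose $x_*\in B\cap\partial\Omega$ otherwise. In both cases the Green function $\mathcal G$ satisfies
$$z(x)=\int_{B\cap\Omega}\big(\mathcal G(x,x')-\mathcal G(x,x_*)\big)\phi(x')\,dx'\qquad(x\in\Omega\setminus2B).$$
On a convex planar domain, $|\nabla_{x'}\mathcal G(x,x')|\lesssim|x-x'|^{-1}$ [10, Proposition 1]. Hence $|z(x)|\lesssim\rho^2|x-x_0|^{-1}\|\phi\|$ outside $2B$, where $z$ is harmonic.

For $r\ge4\rho$, cover the annulus $A_r:=\{r\le|x-x_0|<2r\}$ by a bounded number of discs of radius $r/4$ centered in it. Then (2.2) gives $\|D^2z\|_{L^1(A_r)}\lesssim\rho^2r^{-1}\|\phi\|$. Summing over $r=2^j\rho$, $j\ge2$, proves (3.3).

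Since $Rv$ is affine on $2O_T$, we obtain (3.4) by applying (2.2) to $\xi-c_{2O_T}$ and using (3.3). ∎

The next lemma combines a discrete Caccioppoli inequality with the classical higher integrability argument of Gehring and Meyers. Local energy estimates on shape regular meshes are due to Demlow, Guzmán, and Schatz [5]; for discrete Hölder estimates see [8]. We need a version with no restriction on the element sizes, so we include a proof. Let $\mathbb V(B):=\{\phi\in\mathbb V:\operatorname{supp}\phi\subset B\}$.

**Lemma 3.2** (discrete harmonic functions). *There is $\alpha>0$ with the following property. Let $B=B(x_0,\rho)$ with $x_0\in\overline\Omega$. Let $z$ be continuous and piecewise affine on $\mathcal T$, with $z=0$ on $B\cap\partial\Omega$ and $(\nabla z,\nabla\phi)=0$ for all $\phi\in\mathbb V(B)$. Then*
$$\|\nabla z\|_{B(x_0,r)}\lesssim(r/\rho)^\alpha\rho^{-2}\|z\|_{L^1(B)}\qquad(0<r\le\rho/4).$$

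*Proof.* Only shape regularity, (2.6), and convexity will be used, so we may scale to $\rho=1$. Extended by zero, $z$ belongs to $H^1(B)$. We proceed in three steps.

*Step 1.* (Caccioppoli inequality) We claim that concentric discs $B_r\subset B_{r'}\subset B$ of radii $r<r'$ satisfy
$$\|\nabla z\|_{B_r}\lesssim(r'-r)^{-1}\|z-c\|_{B_{r'}},\tag{3.5}$$
where $c=0$, or $c$ is arbitrary if $B_{r'}\subset\Omega$. Put $\tilde z:=z-c$, $\delta:=r'-r$, and $\gamma:=1/(14C_0^2)$. By a covering argument, it suffices to prove
$$\|\nabla z\|_{B(x,\gamma^2\delta)}\lesssim\delta^{-1}\|\tilde z\|_{B(x,\delta)}\qquad(x\in B_r\cap\overline\Omega).$$
Let $T_x$ be an element containing $x$.

Suppose first that $h_{T_x}>\gamma\delta$. By (2.6), every $T$ meeting $B(x,\gamma^2\delta)$ has $h_T\ge\gamma^2\delta$. Thus $T\cap B(x,\delta)$ contains a homothetic copy of $T$ of diameter $\gamma^2\delta$. Since $\nabla z$ is constant on $T$, inverse estimates on these copies give the bound.

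Now suppose that $h_{T_x}\le\gamma\delta$, and let $B':=B(x,3C_0\gamma\delta)$. By (2.6), the elements meeting $B(x,\gamma^2\delta)$ lie in $B'$, and those meeting $2B'$ lie in $B(x,\delta)$. Take a cutoff $\chi$ with $\chi=1$ on $B'$, $\chi=0$ outside $2B'$, and $|\nabla\chi|\lesssim\delta^{-1}$. Then $I(\chi^2\tilde z)\in\mathbb V(B)$.

Let $\varphi_i$ be the hat functions of all vertices, including those on the boundary, and set $k_{ij}:=-(\nabla\varphi_i,\nabla\varphi_j)$. Then $|k_{ij}|\lesssim1$. For continuous piecewise affine functions we have $(\nabla\phi,\nabla\psi)=\sum k_{ij}(\phi_i-\phi_j)(\psi_i-\psi_j)$, where the sum runs over the edges. This gives the familiar localization identity
$$\|\nabla I(\chi\tilde z)\|^2=(\nabla\tilde z,\nabla I(\chi^2\tilde z))+\sum k_{ij}\tilde z_i\tilde z_j(\chi_i-\chi_j)^2.$$
The first term on the right vanishes, and the second is $\lesssim\delta^{-2}\|\tilde z\|_{B(x,\delta)}^2$. Since $I(\chi\tilde z)=\tilde z$ on $B(x,\gamma^2\delta)\cap\Omega$, (3.5) follows.

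*Step 2.* (higher integrability) Let $B(x,3r)\subset B$. If $B(x,2r)\subset\Omega$, we use (3.5) with $c$ the mean of $z$ over $B(x,2r)$. Otherwise, by convexity, $z$ vanishes on a half-disc of radius $r$ inside $B(x,3r)$, and we use $c=0$. In both cases the Sobolev–Poincaré inequality gives the reverse Hölder inequality
$$\|\nabla z\|_{B(x,r)}\lesssim r^{-1}\|\nabla z\|_{L^1(B(x,3r))}.$$
Gehring's lemma [14, Chapter V] provides a uniform $q>2$ with $\|\nabla z\|_{L^q(B/4)}\lesssim\|\nabla z\|_{B/2}$; see also [15, Chapter 6]. With $\alpha:=1-2/q$, it follows that $\|\nabla z\|_{B(x_0,r)}\lesssim r^\alpha\|\nabla z\|_{B/2}$ for $r\le1/4$.

*Step 3.* (passage to the $L^1$ norm) For $1/2\le r<r'\le1$ and $0<\varepsilon\le1$, Nash's inequality gives
$$\|z\|_{r'B}\le\varepsilon\|\nabla z\|_{r'B}+C\varepsilon^{-1}\|z\|_{L^1(B)}.$$
We insert this in (3.5), with $\varepsilon$ a small multiple of $r'-r$, and obtain
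$$\|\nabla z\|_{rB}\le\tfrac12\|\nabla z\|_{r'B}+C(r'-r)^{-2}\|z\|_{L^1(B)}.$$
Iteration along $r_j=1-\frac12(4/5)^j$ yields $\|\nabla z\|_{B/2}\lesssim\|z\|_{L^1(B)}$. ∎

### 3.2. Localization of the indicators

**Lemma 3.3** (localization). *Given $\theta\in(0,1]$, there is $K\ge1$, independent of $\mathcal T$ and $v$, such that*
$$F(v)\lesssim h_T\|D^2v\|_{B_T^K}\qquad\text{whenever }F_T(v)\ge\theta F(v),\tag{3.6}$$
*and*
$$G(v)^2\lesssim\sum_{T\in\mathcal T}\min\big\{h_T^2F_T(v)^2,\ h_T^4\|D^2v\|_{B_T^K}^2\big\}.\tag{3.7}$$

*Proof.* Let $L$ be a large number, to be fixed in Step 3. Until then all constants are independent of $L$. For $T\in\mathcal T$ put $\rho:=Lh_T$, $B:=B_T^L$, and $m:=\rho\|D^2v\|_{2B}$.

*Step 1.* (affine approximation) We construct an affine function $q$ with $q=0$ on $B\cap\partial\Omega$ and $\|v-q\|_{L^\infty(B)}\lesssim m$.

The convex set $2B\cap\Omega$ has diameter $d\approx\min\{\rho,1\}$ and contains a disc of radius $\gtrsim d$. The Bramble–Hilbert lemma thus gives an affine $q_0$ with $\|v-q_0\|_{L^\infty(2B)}\lesssim m$. If $B$ meets no side of $\Omega$, take $q=q_0$. Each side that meets $B$ contains a segment of length $\gtrsim d$ in $2B$, and $|q_0|\lesssim m$ on this segment.

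If exactly one side meets $B$, let $\Pi$ be the orthogonal projection onto its line. Then $|q_0\circ\Pi|\lesssim m$ on $2B\cap\Omega$, and we take $q=q_0-q_0\circ\Pi$. If at least two sides meet $B$, their segments contain the vertices of a triangle of area $\gtrsim d^2$. Then $|q_0|\lesssim m$ on $2B\cap\Omega$, and we take $q=0$.

*Step 2.* (estimation of $F_T(v)$) Let $z_1\in\mathbb V(B)$ solve $(\nabla z_1,\nabla\phi)=(-\Delta v,\phi)$ for all $\phi\in\mathbb V(B)$. Friedrichs' inequality gives
$$\|\nabla z_1\|+\rho^{-2}\|z_1\|_{L^1(B)}\lesssim m.$$
The function
$$z_2:=Rv+c_B-q-z_1=(v-q)-(\xi-c_B)-z_1$$
satisfies the hypotheses of Lemma 3.2.

The jumps of $\nabla Rv$ and of $\nabla(z_1+z_2)$ coincide. The jump term in $F_T(v)$ is therefore bounded by the $L^2$ norm of $\nabla(z_1+z_2)$ on $T$ and its neighbors, which lie in $B(x_T,Ch_T)$. For $L\ge4C$, Lemma 3.2 yields
$$F_T(v)\lesssim L^{-\alpha}\rho^{-2}\|\xi-c_B\|_{L^1(B)}+Lh_T\|D^2v\|_{B_T^{2L}}.\tag{3.8}$$

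*Step 3.* (absorption) By (3.3), the first term on the right of (3.8) is $\lesssim L^{-\alpha}F(v)$. For large $L$ it is at most $\theta F(v)/2$, which proves (3.6).

The same term is also $\lesssim L^{-\alpha}\inf_TM\xi$, where $M\xi$ is the uncentered Hardy–Littlewood maximal function of the zero extension of $\xi$. By the maximal theorem and (3.2),
$$\sum_Th_T^2\big(\inf_TM\xi\big)^2\lesssim\|\xi\|^2\lesssim G(v)^2.$$
In the sum defining $G(v)^2$, we apply (3.8) to those elements for which the second entry of the minimum in (3.7) is the smaller one. For large $L$ the resulting term $CL^{-2\alpha}G(v)^2$ can be absorbed. This proves (3.7), with $K=2L$. ∎

## 4. Rates of convergence

We return to the loop and fix $K$ as in Lemma 3.3. By (2.8),
$$E_{adj,T}=F_T(\hat p_\ell),\qquad E_{st,T}\approx h_TF_T(\hat y_\ell),\qquad\hat y_\ell=\bar y+Sw_\ell,\qquad\hat p_\ell=\bar p+S(y_\ell-\bar y).\tag{4.1}$$
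In particular, $\tau_\ell\lesssim1$ by (3.2).

### 4.1. Upper bounds

**Lemma 4.1** (bounds by the largest indicator). *For all $\ell$,*
$$\eta_{adj,\ell}\le\tau_\ell,\qquad\eta_{st,\ell}\lesssim\tau_\ell^{2/3},\tag{4.2}$$
$$(\bar p,w_\ell)+\|Sw_\ell\|^2+\|\bar y-y_\ell\|^2\lesssim\tau_\ell\|w_\ell\|+\tau_\ell^{4/3}\lesssim\tau_\ell.\tag{4.3}$$

*Proof.* The first bound holds by definition. In (3.7) with $v=\hat y_\ell$, use the first entry of the minimum if $h_T>H$ and the second otherwise. By (2.7), $\eta_{st,\ell}^2\lesssim\tau_\ell^2H^{-2}+H^4$. The choice $H=\tau_\ell^{1/3}$ gives (4.2).

For (4.3) we argue as in [4, 24]. The inequality $(p_\ell,w_\ell)\le0$ and (4.1) imply
$$(\bar p,w_\ell)+\|Sw_\ell\|^2\le(\hat p_\ell-p_\ell,w_\ell)+(\hat y_\ell-y_\ell,Sw_\ell).$$
By (3.2), $\|\hat p_\ell-p_\ell\|\lesssim\tau_\ell$ and $\|\hat y_\ell-y_\ell\|\lesssim\tau_\ell^{2/3}$. We conclude with Young's inequality, the sign $(\bar p,w_\ell)\ge0$, and the identity $y_\ell-\bar y=Sw_\ell-(\hat y_\ell-y_\ell)$. ∎

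Set $\kappa:=2\sigma/(2+\sigma)\in(0,\sigma)$ and
$$\omega(r):=r^\kappa+\sup_x\|D^2Sf\|_{B(x,r)}.$$
This function is increasing, satisfies $\omega(2r)\lesssim\omega(r)$, and tends to zero with $r$. If $f\in L^\infty(\Omega)$, then $\omega(r)\lesssim r^\kappa$ for bounded $r$, by (2.1).

**Lemma 4.2** (marked elements). *Every $T\in\mathcal M_\ell$ satisfies*
$$\tau_\ell\lesssim h_T\|D^2\bar p\|_{B_T^K}+h_T^2\omega(h_T)+\lambda h_T^2.\tag{4.4}$$
*If $\bar y\in W^{2,\infty}(\Omega)$ and (2.4) holds with $\beta=1$, then (4.4) also holds with $\omega(r)=r$.*

*Proof.* We proceed in three steps.

*Step 1.* (auxiliary variables) We first show that
$$\tau_\ell\lesssim h_T\|D^2\hat p_\ell\|_{B_T^K}+h_T^2\sup_x\|D^2\hat y_\ell\|_{B(x,h_T)}+\lambda h_T^2.\tag{4.5}$$
This is clear if $\lambda h_T^2\ge\theta\tau_\ell$, and it follows from (3.6) if $E_{adj,T}\ge\theta\tau_\ell$. In the remaining case $E_{st,T}\ge\theta\tau_\ell$. Choose $T_*\in\mathcal T_\ell$ with $F_{T_*}(\hat y_\ell)=F(\hat y_\ell)$. Then
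$$h_{T_*}F(\hat y_\ell)\lesssim\tau_\ell\lesssim h_TF(\hat y_\ell),$$
so $h_{T_*}\lesssim h_T$. Applying (3.6) on $T_*$ gives $\tau_\ell\lesssim h_T^2\|D^2\hat y_\ell\|_{B_{T_*}^K}$. A bounded number of discs of radius $h_T$ covers $B_{T_*}^K$, and (4.5) follows.

*Step 2.* (general data) Since $u_\ell$ is uniformly bounded, (2.1) shows that the second term in (4.5) is $\lesssim h_T^2\omega(h_T)$. By Lemma 4.1 and (3.2),
$$\|y_\ell-\bar y\|\lesssim\tau_\ell^{1/2},\qquad\|\nabla(y_\ell-\bar y)\|^2\lesssim\eta_{st,\ell}+(w_\ell,Sw_\ell)\lesssim\tau_\ell^{1/2}.$$
The Gagliardo–Nirenberg inequality $\|g\|_{L^s(\Omega)}\lesssim\|g\|^{1-\sigma}\|\nabla g\|^\sigma$, estimate (2.1), and Young's inequality give
$$h_T\|D^2(\hat p_\ell-\bar p)\|_{B_T^K}\lesssim h_T^{1+\sigma}\tau_\ell^{(2-\sigma)/4}\le\varepsilon\tau_\ell+C_\varepsilon h_T^{2+\kappa}.$$
For small $\varepsilon$ we obtain (4.4).

*Step 3.* (the case $\beta=1$) Estimates (2.5) and (4.3) give $\|w_\ell\|^4\lesssim\tau_\ell\|w_\ell\|+\tau_\ell^{4/3}$. Hence $\|w_\ell\|\lesssim\tau_\ell^{1/3}$ and $\|\bar y-y_\ell\|\lesssim\tau_\ell^{2/3}$. If $\bar y\in W^{2,\infty}(\Omega)$, then (4.5), (4.1), and (2.1) imply
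$$\tau_\ell\lesssim h_T\|D^2\bar p\|_{B_T^K}+h_T\tau_\ell^{2/3}+h_T^3+h_T^2\tau_\ell^{1/3}+\lambda h_T^2.$$
Young's inequality completes the proof. ∎

**Theorem 4.3** (rates for arbitrary data). *Let $f,y_\Omega\in L^2(\Omega)$ and $\theta\in(0,1]$. Then $t_\ell\lesssim N_\ell^{-1}$, and*
$$E_\ell^*\lesssim N_\ell^{-2/3}\quad\text{if }\lambda=0,\qquad\qquad E_\ell^*\lesssim N_\ell^{-1}\quad\text{if }\lambda>0.$$
*If $\bar p\ne0$, then $t_\ell\approx N_\ell^{-1}$ for all large $\ell$.*

*Proof.* We use the counting argument familiar from thresholding algorithms. By (4.4), every element marked at a step $k\le\ell$ satisfies
$$t_\ell\le C\big(h_T\|D^2\bar p\|_{B_T^K}+h_T^2\big).$$
Put $H^2:=t_\ell/(2C)$. Such an element either has $h_T>H$ or satisfies $h_T\|D^2\bar p\|_{B_T^K}\ge H^2$. No triangle is marked twice, so (2.7) gives
$$\sum_{k\le\ell}\#\mathcal M_k\lesssim H^{-2}+H^{-4}\sum_{T\in\mathbb F,\ h_T\le H}h_T^2\|D^2\bar p\|_{B_T^K}^2\lesssim t_\ell^{-1}.$$
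With (2.10) we obtain $t_\ell\lesssim N_\ell^{-1}$. In particular, $t_\ell\to0$.

Choose $k\le\ell$ with $\tau_k=t_\ell$. Then $E_k\lesssim t_\ell^{2/3}$ by (4.2). If $\lambda>0$, then $h_T^2\le t_\ell/\lambda$ on $\mathcal T_k$. In that case (3.7) and (2.7) give $\eta_{st,k}\lesssim t_\ell$, and hence $E_k\lesssim t_\ell$.

Finally,
$$\|y_k-y_\Omega\|_{L^1(\Omega)}\le\sum_{T\in\mathcal T_k}E_{adj,T}\le N_\ell t_\ell.$$
By (4.3), the left-hand side tends to $\|\Delta\bar p\|_{L^1(\Omega)}$ as $\ell\to\infty$. This limit is positive if $\bar p\ne0$. ∎

### 4.2. Lower bounds

**From now on $\lambda=0$**, as in [11]. Property (2.11) transfers (4.4) from the marked elements to all elements that the loop creates. There is thus a fixed $K'$ such that
$$t_\ell\lesssim h_T\|D^2\bar p\|_{B_T^{K'}}+h_T^2\omega(h_T)\qquad\forall T\in\mathcal T_\ell.\tag{4.6}$$
For elements of $\mathcal T_0$ this is trivial. Under the additional hypotheses of Lemma 4.2 we may again take $\omega(r)=r$.

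In particular, $h_T\gtrsim t_\ell$ on $\mathcal T_\ell$. Together with (4.2), this shows that
$$\iota_k\lesssim1+|\log t_\ell|\quad\text{and}\quad\zeta_k\lesssim t_\ell^{2/3}\qquad\text{if }k\le\ell\text{ and }\tau_k=t_\ell.\tag{4.7}$$

We write $Y:=|D^2\bar y|$ and $P:=|D^2\bar p|$. The quotient $Y/P$ is understood as $0$ where $Y=0$, and as $+\infty$ where $P=0<Y$.

**Theorem 4.4** (general obstruction). *Let $\lambda=0$ and $\bar p\ne0$. Then*
$$\liminf_{\ell\to\infty}N_\ell\|\bar y-y_\ell\|\gtrsim\|Y/P\|,$$
*where the right-hand side may be infinite. If (2.4) holds for some $\beta$, the same bound holds with $E_\ell$ in place of $\|\bar y-y_\ell\|$.*

*Proof.* Define $d_T(v):=|T|^{-1/2}\min_{q\in\mathbb P_1}\|v-q\|_T$.

*Step 1.* (the state error) Let $x$ be an $L^2$-Lebesgue point of both Hessians that lies on no edge of $\mathbb F$ and satisfies $Y(x)>0$. Then $d_T(\bar y)>0$ for every $T\in\mathbb F$ containing $x$.

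Let $Q$ be a quadratic polynomial with Hessian $D^2\bar y(x)$. Scaling gives $d_T(Q)\gtrsim h_T^2Y(x)$, and the Bramble–Hilbert lemma gives $d_T(\bar y-Q)\lesssim h_T\|D^2\bar y-D^2\bar y(x)\|_T$. Therefore
$$d_T(\bar y)\ge(cY(x)-o(1))\,h_T^2\qquad\text{as }h_T\to0,\ x\in T,\tag{4.8}$$
with $c>0$ independent of $x$.

Let $T=T_\ell(x)$ be the element of $\mathcal T_\ell$ containing $x$. If $h_T\to0$, then (4.6) gives $t_\ell\lesssim h_T^2(P(x)+o(1))$. Otherwise $T_\ell(x)$ is eventually constant, while $t_\ell\to0$. In both cases
$$\liminf_{\ell\to\infty}t_\ell^{-1}d_{T_\ell(x)}(\bar y)\gtrsim Y(x)/P(x).$$
We also have $\|\bar y-y_\ell\|^2\ge\int_\Omega d_{T_\ell(x)}(\bar y)^2\,dx$ and $N_\ell\gtrsim t_\ell^{-1}$. Fatou's lemma proves the first claim.

*Step 2.* (the estimator) We may pass to a subsequence along which $N_\ell E_\ell$ converges to its lower limit, and assume that this limit is finite. Then $\tau_\ell\le E_\ell\to0$, and $\|w_\ell\|\to0$ by (2.5) and (4.3).

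The functions $x\mapsto|T_\ell(x)|^{-1/2}\|D^2Sw_\ell\|_{T_\ell(x)}$ therefore tend to zero in $L^2(\Omega)$, and almost everywhere along a further subsequence. It follows that $h_T^{-2}d_T(Sw_\ell)\to0$ for $T=T_\ell(x)$ and almost every $x$. Step 1 thus applies with $\hat y_\ell=\bar y+Sw_\ell$ in place of $\bar y$. It remains to recall that $\|\hat y_\ell-y_\ell\|\lesssim E_\ell$. ∎

**Remark 4.5** (the optimal rate). If $\bar y\ne0$, no choice of meshes gives a state error of smaller order than $N^{-1}$. Indeed, by (4.8) there are $c>0$ and a set $A$ of positive measure such that $d_T(\bar y)\ge ch_T^2$ for every $T\in\mathbb F$ meeting $A$. On a mesh with $N$ elements and mesh size function $h$, we have $\int_Ah^{-2}\le N$. Hölder's inequality then gives $\int_Ah^4\ge|A|^3N^{-2}$.

### 4.3. A criterion for the optimal rate

For $t>0$ define $\Psi(t):=\|(P+t)^{-1}\|$.

**Theorem 4.6** (refined upper bound). *Let $\lambda=0$ and $\bar y\in W^{2,\infty}(\Omega)$. Assume that (2.4) holds with $\beta>2/3$, and that $\Psi(t)=O(|\log t|)$ as $t\to0$. Then, for all large $\ell$,*
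$$E_\ell^*\lesssim N_\ell^{-1}\Psi(N_\ell^{-1}).$$

*Proof.* Choose $k\le\ell$ with $\tau_k=t_\ell=:t$. Set $Z^2:=\sum_{T\in\mathcal T_k}h_T^6$, so that $h_T\le Z^{1/3}$ on $\mathcal T_k$. By (2.9) and (4.7),
$$\|w_k\|^2+\|\bar y-y_k\|\lesssim\zeta_k^\beta.$$
Estimate (3.4) for $\hat p_k$, together with (4.1), gives $h_T\|P+t\|_{O_T}\lesssim t+Z^{1/3}\zeta_k^\beta$. By the Cauchy–Schwarz inequality,
$$h_T^3\lesssim h_T|O_T|\lesssim\big(t+Z^{1/3}\zeta_k^\beta\big)\|(P+t)^{-1}\|_{O_T}.$$
We square, sum over $T$, and apply Young's inequality to obtain
$$Z\lesssim t\Psi(t)+\Psi(t)^{3/2}\zeta_k^{3\beta/2}.$$

On the other hand, (3.7), (2.7), and $\hat y_k=\bar y+Sw_k$ give
$$\eta_{st,k}\lesssim Z+Z^{2/3}\|w_k\|\lesssim Z+\zeta_k^{3\beta/2}.$$
Since $\Psi(t)\gtrsim1$, we arrive at
$$\eta_{st,k}\lesssim t\Psi(t)+\Psi(t)^{3/2}\zeta_k^{3\beta/2-1}\,\iota_k\,(\eta_{st,k}+t).$$
By (4.7) and $\beta>2/3$, the factor in front of the last parenthesis tends to zero. Hence $E_k\lesssim t\Psi(t)$ for large $\ell$. The claim follows from $t\approx N_\ell^{-1}$. ∎

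**Corollary 4.7** (criterion). *Let $\lambda=0$ and $\bar y\in W^{2,\infty}(\Omega)$. Assume that $Y+P\ge c_0>0$ a.e., and that (2.4) holds with $\beta>2/3$. Then $E_\ell^*=O(N_\ell^{-1})$ if and only if $1/P\in L^2(\Omega)$.*

*Proof.* If $1/P\in L^2(\Omega)$, then $\Psi$ is bounded and Theorem 4.6 applies. Otherwise $Y/P\ge c_0/P-1$ is not square integrable. Theorem 4.4 then gives $N_kE_k\to\infty$, and hence $N_\ell E_\ell^*\to\infty$. ∎

## 5. Examples

We begin with an elementary bound. Suppose that $g:=-\Delta\bar y$ is continuous and positive in $\Omega$, and that $\bar u=a$ on an open set $U\Subset\Omega$. Let $h_\ell$ be the function with $h_\ell|_T=h_T$ for $T\in\mathcal T_\ell$. Then, for all $v\in\mathbb V_\ell$,
$$\eta_{st,\ell}\gtrsim\|h_\ell^2\|_U,\qquad\|\bar y-v\|\gtrsim\|h_\ell^2\|_U,\qquad\|\nabla(\bar y-v)\|\gtrsim\|h_\ell\|_U.\tag{5.1}$$
The first bound holds because $u_\ell+f\ge g\gtrsim1$ on $U$.

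For the other two, let $x\in T\cap U$. By convexity, the triangle $(x+T)/2$ lies in a fixed compact subset of $\Omega$, so $g\gtrsim1$ there. With the cubic bubble $\varphi_T$ we obtain
$$h_T^2\lesssim(g,\varphi_T^2)_T=(\nabla(\bar y-v),\nabla(\varphi_T^2))_T=-(\bar y-v,\Delta(\varphi_T^2))_T.$$
Thus $\|\nabla(\bar y-v)\|_T\gtrsim h_T^2$ and $\|\bar y-v\|_T\gtrsim h_T^3$. Summing the squares gives (5.1).

### 5.1. A problem with the worst possible rate

Let $\Omega=(0,1)^2$, $a=-1$, and $b=1$. Set $\Omega_0:=[\frac18,\frac78]^2$ and $\mathcal Z:=\{0,\frac12,1\}\times\{0,1\}$. We fix two auxiliary functions:

* $\psi\in C^\infty([0,1])$ is positive in $(0,1)$, has simple zeros at $0$ and $1$, and equals $1$ on $[\frac18,\frac78]$.
* $\Lambda$ is smooth and positive on $\overline\Omega\setminus\mathcal Z$, equals $1$ on $\Omega_0$, and equals $\log^2|x-z|$ near each $z\in\mathcal Z$.

Define
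$$\bar p(x):=(x_1-\tfrac12)\psi(x_1)\psi(x_2)\Lambda(x),\qquad g(x):=\sinh(\pi\min\{x_1,1-x_1\})\sin(\pi x_2),$$
$$\bar u:=-\operatorname{sign}\bar p,\qquad\bar y:=Sg,\qquad f:=g-\bar u,\qquad y_\Omega:=\bar y+\Delta\bar p.$$
Separation of variables shows that $\bar y\in C^2(\overline\Omega)$. Moreover, $|D^2\bar p|\lesssim\Lambda$. Hence $\bar p$ is Lipschitz, $f$ is bounded, and $y_\Omega\in L^q(\Omega)$ for all $q<\infty$. The optimality system (2.3) holds by construction.

The factor $\Lambda$ ensures that (2.4) holds with $\beta=1$. Away from $\mathcal Z$, the gradient of $\bar p$ does not vanish on the zero set. Near $z\in\mathcal Z$ we have $|\bar p|\approx|x_1-z_1||x_2-z_2|\log^2r$, where $r=|x-z|$. The set $\{|\bar p|\le\varepsilon\}$ therefore meets the circle of radius $r$ in arcs of total length $\lesssim\varepsilon/(r\log^2r)$. This is integrable at $r=0$.

**Theorem 5.1** (sharpness of the rate $2/3$). *For these data, let $\lambda=0$ and $\theta\in(0,1]$. Assume that the switching line $\{x_1=\frac12\}\cap\overline\Omega$ is a union of edges of $\mathcal T_0$. Then, for all large $\ell$, each of the quantities*
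$$\|\bar u-u_\ell\|_{L^1(\Omega)},\qquad\|\bar y-y_\ell\|,\qquad\|\bar p-p_\ell\|_{L^\infty(\Omega)},\qquad E_\ell$$
*is $\gtrsim N_\ell^{-2/3}$. At some step $k\le\ell$, all four are $\lesssim N_\ell^{-2/3}$.*

*Proof.* Write $t:=t_\ell\approx N_\ell^{-1}$ and choose $k\le\ell$ with $\tau_k=t$. The upper bound follows from (4.7) and (2.9). For the lower bounds, set
$$H:=\max_{T\in\mathcal T_\ell}h_T,\qquad d:=\|\nabla(\bar y-R_\ell\bar y)\|,\qquad W:=\|w_\ell\|_{L^1(\Omega)},\qquad A:=\|\bar y-y_\ell\|.$$
We proceed in four steps.

*Step 1.* (state and estimator) Let $U:=(\frac12,\frac34)\times(\frac14,\frac34)$, and let $T\in\mathcal T_\ell$ meet $U$. Either $h_T\gtrsim1$, or $B_T^{K'}\subset\Omega_0$, where $\bar p$ is affine. In both cases (4.6), with $\omega(r)=r$, gives $h_T\gtrsim t^{1/3}$. By (5.1),
$$E_\ell\gtrsim t^{2/3},\qquad A\gtrsim t^{2/3},\qquad d^2\gtrsim t^{2/3}.\tag{5.2}$$

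*Step 2.* (bounds inherited from step $k$) We have $w_k=0$ wherever $|\bar p|>\|\bar p-p_k\|_{L^\infty(\Omega)}$. Hence $|\{w_k\ne0\}|\lesssim t^{2/3}$.

Let $T\in\mathcal T_k$. If $w_k\ne0$ on at least half of $O_T$, then $h_T\lesssim t^{1/3}$. Otherwise we use that $g\gtrsim\operatorname{dist}(\cdot,\partial\Omega)^2\gtrsim h_T^2$ on $O_T$, and obtain
$$t\ge h_T^2\|g+w_k\|_T\gtrsim h_T^5.$$
Since $\mathcal T_\ell$ refines $\mathcal T_k$, we conclude that $H\lesssim t^{1/5}$.

Next, the inclusion $\mathbb V_k\subset\mathbb V_\ell$, (3.2), and (4.3) give
$$\|\nabla(\bar p-R_\ell\bar p)\|\le\|\nabla(\bar p-p_k)\|\lesssim\|\nabla(\hat p_k-p_k)\|+\|\bar y-y_k\|\lesssim t^{1/2}.$$
We combine this with $\|\hat p_\ell-\bar p\|_{H^2(\Omega)}\lesssim A$. We also use $y_\ell=R_\ell\bar y+R_\ell Sw_\ell$ and the Aubin–Nitsche bound $\|\bar y-R_\ell\bar y\|\lesssim Hd$. The result is
$$\|\nabla(\hat p_\ell-p_\ell)\|\lesssim t^{1/2}+HA,\qquad\|\nabla(\bar p-p_\ell)\|\lesssim t^{1/2}+A,\qquad A^2\lesssim H^2d^2+W.\tag{5.3}$$

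*Step 3.* (control) The function $g$ is harmonic on both sides of the switching line. Thus, for $v\in H_0^1(\Omega)$,
$$\mathcal L(v):=(\nabla g,\nabla v)=2\pi\cosh(\pi/2)\int_0^1v(\tfrac12,x_2)\sin(\pi x_2)\,dx_2.$$
In particular, $\mathcal L(\bar p)=0$. Since $\bar y=Sg$, (4.1) gives
$$\mathcal L(\hat p_\ell)=(g,y_\ell-\bar y)=(\nabla\bar y,\nabla(y_\ell-\bar y))=-d^2+(R_\ell\bar y,w_\ell).$$
Consequently,
$$d^2\le|(R_\ell\bar y,w_\ell)|+|\mathcal L(\hat p_\ell-p_\ell)|+|\mathcal L(p_\ell)|=:\mathbf I+\mathbf{II}+\mathbf{III}.$$

Since $\bar y$ is bounded,
$$\mathbf I\lesssim W+HdW^{1/2}\lesssim W+H^2d^2.$$

The mesh resolves the switching line, so the nodal interpolant of $g$ has energy error $\lesssim H$. Galerkin orthogonality and (5.3) give
$$\mathbf{II}\lesssim H(t^{1/2}+HA)\lesssim Ht^{1/2}+H^4+A^2.$$

To estimate $\mathbf{III}$, fix $x_2$ and suppose that $p_\ell(\frac12,x_2)>0$. Let $m\in(0,\frac12]$ be the smallest number with $p_\ell(\frac12-m,x_2)=0$. For $\frac12-m<x_1<\frac12$ we have $\bar p<0<p_\ell$. Hence $|w_\ell|=2$ there, and $2m\le\|w_\ell(\cdot,x_2)\|_{L^1(0,1)}$ for almost every such $x_2$. Integrating $\partial_1p_\ell$ over this interval gives
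$$|p_\ell(\tfrac12,x_2)|\le m\|\nabla\bar p\|_{L^\infty(\Omega)}+m^{1/2}\|\partial_1(p_\ell-\bar p)(\cdot,x_2)\|_{L^2(0,1)}.$$
If $p_\ell(\frac12,x_2)<0$, the same argument applies to the right of the line. Young's inequality, integration in $x_2$, and (5.3) yield
$$\mathbf{III}\lesssim W+\|\nabla(\bar p-p_\ell)\|^2\lesssim W+t+A^2.$$

We collect the three bounds and use (5.3) and $H\lesssim t^{1/5}$:
$$d^2\lesssim W+H^2d^2+t^{7/10}.$$
Since $H\to0$ and $7/10>2/3$, (5.2) implies $W\gtrsim t^{2/3}$ for large $\ell$.

*Step 4.* (adjoint state) By (2.4) with $\beta=1$,
$$W\le2\,\big|\{|\bar p|\le\|\bar p-p_\ell\|_{L^\infty(\Omega)}\}\big|\lesssim\|\bar p-p_\ell\|_{L^\infty(\Omega)}.$$
Step 3 now gives the remaining bound. ∎

**Remark 5.2** (uniform refinement is faster). On the square, (2.1) holds for every $s<\infty$, by odd reflection. For the same data on uniform meshes of size $h$, Lemma 3.3 gives $\eta_{st}\lesssim h^2$ and $\eta_{adj}\lesssim h^{2-2/s}$. By (2.9), all three errors are then $O(N^{-1+\varepsilon})$ for every $\varepsilon>0$.

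### 5.2. A standard test problem

The following problem is the one in [11, Section 4.1], where it is taken from [23]. Let $\Omega=(0,1)^2$, $a=-1$, and $b=1$, and choose $f$ and $y_\Omega$ so that
$$\bar y=\sin(\pi x_1)\sin(\pi x_2),\qquad\bar p=-\frac{\sin(2\pi x_1)\sin(2\pi x_2)}{8\pi^2},\qquad\bar u=-\operatorname{sign}\bar p.$$

**Theorem 5.3** (logarithmic loss). *For these data, let $\lambda=0$ and $\theta\in(0,1]$, and let $\mathcal T_0$ be any initial mesh as in section 2.2. Then, for all large $\ell$,*
$$E_\ell^*\approx N_\ell^{-1}\sqrt{\log N_\ell},\qquad\|\bar y-y_\ell\|\gtrsim N_\ell^{-1}\sqrt{\log N_\ell}.$$

*Proof.* Assumption (2.4) holds for every $\beta<1$, because $|\bar p|^{-\beta}$ is integrable. Moreover,
$$2P^2=\sin^2(2\pi x_1)\sin^2(2\pi x_2)+\cos^2(2\pi x_1)\cos^2(2\pi x_2).$$
Thus $P$ is comparable to the distance from a finite set, which contains $x^*:=(\frac12,\frac14)$. It follows that $\Psi(t)^2\approx|\log t|$ for small $t$. Theorem 4.6 gives the upper bound.

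For the lower bounds, let $U:=B(x^*,\frac18)\cap\{x_1>\frac12\}$, where $\bar u=a$. Since $f$ is bounded, (4.6) gives
$$t_\ell\lesssim h_\ell(x)^2\big(|x-x^*|+h_\ell(x)^\kappa\big)\qquad\text{for a.e. }x\in U.$$
Hence $h_\ell(x)^2\gtrsim t_\ell/|x-x^*|$ whenever $|x-x^*|\ge t_\ell^{\kappa/(2+\kappa)}$. Integration yields $\|h_\ell^2\|_U^2\gtrsim t_\ell^2|\log t_\ell|$.

By (5.1), both $E_\ell$ and $\|\bar y-y_\ell\|$ are $\gtrsim N_\ell^{-1}\sqrt{\log N_\ell}$ for all large $\ell$. This bound decreases to zero, so it also holds for $E_\ell^*$. ∎

The factor $\sqrt{\log N}$ changes by less than a factor of two between $N=10^2$ and $N=10^6$. The theorem is therefore consistent with the experimental rates reported in [11].

### 5.3. Domains with a small angle

The last example shows that the geometry of the domain can force the obstruction. Every triangle satisfies its angle condition.

**Theorem 5.4** (small angles). *Let $\lambda=0$, and let $\Omega$ have an interior angle of at most $\pi/3$. Let $f=0$ and $ab\ne0$, and let $y_\Omega\in C^2(\overline\Omega)$ vanish on $\partial\Omega$. If $\bar p\ne0$ a.e., then $N_\ell\|\bar y-y_\ell\|\to\infty$.*

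*Proof.* Place the corresponding vertex at the origin, so that $\Omega\subset\{x_1>\sqrt3|x_2|\}$. The function $z:=x_1^2-3x_2^2$ is nonnegative in $\Omega$ and satisfies $-\Delta z=4$. The maximum principle gives $|\bar y|\lesssim|x|^2$. Both $y_\Omega$ and $\nabla y_\Omega$ vanish at the vertex, so $|\Delta\bar p|\lesssim|x|^2$.

The function $\tilde z:=(\operatorname{diam}\Omega-x_1)\,x_1z$ is nonnegative in $\Omega$ and satisfies
$$-\Delta\tilde z=6(x_1^2-x_2^2)\ge3|x|^2.$$
Hence $|\bar p|\lesssim|x|^3$, and (2.2) gives $\|P\|_{B(0,r)}\lesssim r^2$.

For small $r$, let $A_r:=\Omega\cap\{r/2<|x|<r\}$. The Cauchy–Schwarz inequality gives $\|1/P\|_{A_r}\gtrsim|A_r|/r^2\gtrsim1$. Summing the squares over dyadic $r$ shows that $1/P\notin L^2(\Omega)$. Finally, $\sqrt2\,Y\ge|\bar u|\ge\min\{|a|,|b|\}>0$ a.e. Thus $Y/P\notin L^2(\Omega)$, and Theorem 4.4 applies. ∎
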